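# An Intermediate Value Condition in the Fan–Browder Theorem and in Symmetric Quasiequilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a finite product of nonempty compact convex sets in Hausdorff topological vector spaces. Call a subset of $K$ a Darboux set if its intersection with every product of convex sets has convex projections on all factors. We prove that every multifunction from $K$ to itself with open fibres and nonempty Darboux values has a fixed point. For one factor this is the Fan–Browder theorem. For several factors the values need not be open, closed or connected, and a continuous selection need not exist. Among families stable under intersection with closed convex boxes and under preimages by coordinatewise segment-preserving maps, the Darboux sets form the largest one for which the theorem holds. Applications to symmetric quasiequilibrium problems and minimax inequalities are given.

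**Keywords:** Fan–Browder Theorem, Open Fibres, Darboux Sets, Topological Dimension, Symmetric Quasiequilibrium Problems, Minimax Inequalities

## 1 Introduction

Many existence results for the equilibrium problem of Blum and Oettli (1994) rest on the theorem of Fan (1961) and Browder (1968): a multifunction from a nonempty compact convex set to itself has a fixed point if its fibres are open and its values are nonempty and convex. No topological condition is imposed on the values. This is why equilibrium bifunctions need no continuity in the test variable.

The symmetric quasiequilibrium problem was introduced by Noor and Oettli (1994) and extended to vector mappings by Fu (2003). The multivalued version of Anh and Khanh (2006) leads outside the Fan–Browder theorem. At a point $z$ of a product $K\times D$, the two players have convex sets of objections $P_1(z)\subseteq K$ and $P_2(z)\subseteq D$. Anh and Khanh assume open fibres not for $P_1$ and $P_2$, but only for

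$$P(z)=\big(P_1(z)\times D\big)\cup\big(K\times P_2(z)\big).\tag{1}$$

This set is a cross, and its convex hull may contain $z$ (see Remark 3.1). So we ask: *on a product of convex sets, which sets can replace the convex ones in the Fan–Browder theorem?* Theorem 2.1 shows that an intermediate value property is sufficient. Theorem 2.2 shows that it is necessary for families stable under two natural operations.

Earlier extensions to nonconvex values follow two main lines. One replaces convexity by an abstract convexity (Horvath, 1991; Park, 2010). The admissible sets are then stable under intersection, and no such family can serve here (Example 2.2). The other constructs continuous selections for contractible or highly connected values. It requires a graph condition such as openness (Mas-Colell, 1979; McClendon, 1982), or closed values with uniform local connectivity (Michael, 1956b). Open fibres alone are not enough (Example 2.3).

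Sets close to ours are known in other fields. Closed subsets of $\mathbb R^N$ that meet all coordinate boxes in connected sets occur in approximation theory (Berens and Hetzelt, 1984), and Brown (1987) proved that their homotopy groups vanish. For such closed values, our fixed point theorem can also be deduced from Brown's result and Michael (1956b). Open definable sets of this kind are studied by Basu et al. (2013). Related betweenness conditions and their sign patterns are studied by Bandelt et al. (2026).

Our contribution is to ask nothing topological of the values, as in the original theorem. The values may then be non-acyclic, and selections may fail to exist (Example 2.4). The proof balances the connectivity of certain finite complexes against the dimension of the sets on which they occur. A balance of this type is a hypothesis in the theorem of Connelly (1974) on closed-graph maps. Here it is derived from the openness of the fibres.

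Throughout, $K=K_1\times\dots\times K_n$, where $n$ is finite and each $K_i$ is a nonempty convex subset of a real Hausdorff topological vector space. We regard $\mathbb R^N$ and $[0,1]^N$ as products of $N$ one-dimensional factors. A *convex box* is a product of convex subsets of the factors. For $u,v\in K$ put

$$\square(u,v)=[u_1,v_1]\times\dots\times[u_n,v_n],$$

where $[a,b]$ is the segment joining $a$ and $b$. The *fibres* of a multifunction $P$ are the sets $P^{-1}(y)=\{x: y\in P(x)\}$. Their openness is understood relative to the domain of $P$.

The rest of this section lists our tools. Section 2 contains the two theorems and examples delimiting their assumptions. Section 3 gives applications.

A space is *$k$-connected* if it is nonempty and all continuous maps of spheres of dimension at most $k$ into it are null-homotopic. Thus $(-1)$-connected means nonempty. For separable metric spaces we use the small inductive dimension: $\dim\emptyset=-1$, and $\dim Z\le m$ if every point has arbitrarily small open neighborhoods whose boundaries have dimension at most $m-1$. Dimension does not increase on passing to a subspace, $\dim\mathbb R^N=N$, and a finite union of closed sets of dimension at most $m$ has dimension at most $m$ (Hurewicz and Wallman, 1941).

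Besides Brouwer's theorem, we need two classical facts.

**Lemma 1.1** (Kuratowski, 1968, §53) *Let $\Omega_0$ be a closed subset of a separable metric space $\Omega$, with $\dim(\Omega\setminus\Omega_0)\le m$ and $m\ge0$. Then every continuous map from $\Omega_0$ into an $(m-1)$-connected compact polyhedron extends continuously to $\Omega$.*

**Lemma 1.2** (see Björner, 1995, Section 10) *Let $m\ge1$. If a finite simplicial complex is the union of two contractible subcomplexes with $(m-2)$-connected intersection, then it is $(m-1)$-connected.*

## 2 Main results

The following property will replace convexity.

**Definition 2.1** A set $A\subseteq K$ is a *Darboux set* if, for all $u,v\in A$, every index $i$ and every $a\in[u_i,v_i]$, there is $w\in A\cap\square(u,v)$ with $w_i=a$.

Equivalently, for every convex box $B$, the projections of $A\cap B$ on the factors are convex. For $n=1$ the Darboux sets are the convex sets. For $n\geq 2$, convexity makes all components of $w$ divide their segments in the same ratio, whereas here the ratios may differ.

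A map $h(y)=(h_1(y_1),\dots,h_n(y_n))$ between two products of $n$ convex sets is called *admissible* if each $h_i$ preserves segments, that is, $h_i([a,b])=[h_i(a),h_i(b)]$ for all $a,b$. Affine maps preserve segments. So do real functions that are continuous and monotone on each segment.

**Proposition 2.1**

(a) *If $A\cap\square(u,v)$ is connected for all $u,v\in A$, then $A$ is a Darboux set.*

(b) *If $A$ is a Darboux set, so are $A\cap B$ for every convex box $B$ and $h^{-1}(A)$ for every admissible $h$.*

(c) *If $A\subseteq K$ and $A'\subseteq D$ are Darboux sets in two products, then $A\times A'$ and $(A\times D)\cup(K\times A')$ are Darboux sets in $K\times D$.*

**Proof.** (a) The $i$th projection of $A\cap\square(u,v)$ is a connected subset of $[u_i,v_i]$ containing both endpoints.

(b) The first claim holds because $\square(u,v)\subseteq B$ for $u,v\in B$. For the second, let $u,v\in h^{-1}(A)$ and $a\in[u_i,v_i]$. Choose $w'\in A\cap\square(h(u),h(v))$ with $w'_i=h_i(a)$. Put $w_i=a$, and for $j\ne i$ choose $w_j\in[u_j,v_j]$ with $h_j(w_j)=w'_j$.

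(c) The claim for $A\times A'$ is immediate. Let $(u,u')$ and $(v,v')$ lie in the union. By symmetry, suppose that the prescribed component belongs to a factor of $K$. If $u'$ or $v'$ lies in $A'$, use it as the $D$-part of $w$, which leaves the $K$-part unrestricted. Otherwise $u,v\in A$, and we use the Darboux property of $A$. $\square$

Our main result is

**Theorem 2.1** *Let $P:K\to2^K$ satisfy the following conditions:*

(i) *$P(x)$ is a nonempty Darboux set for every $x\in K$;*

(ii) *$P^{-1}(y)$ is open in $K$ for every $y\in K$;*

(iii) *if $K$ is not compact, there are a compact set $M\subseteq K$ and a compact convex set $W\subseteq K$ such that $P(x)\cap W\ne\emptyset$ for all $x\in K\setminus M$.*

*Then there is $\bar x\in K$ with $\bar x\in P(\bar x)$.*

The proof records the coordinate directions in which $P(x)$ is seen from $x$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and for $d\in\mathbb R^N$ put

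$$s(d)=\{e_j:d_j>0\}\cup\{-e_j:d_j<0\}.$$

For a multifunction $P$ from a subset of $\mathbb R^N$ to $\mathbb R^N$, define

$$\Sigma_P(x)=\{\sigma:\ \sigma\subseteq s(y-x)\text{ for some }y\in P(x)\}.$$

This is a finite simplicial complex. It contains the empty face if $P(x)\neq\emptyset$, and it is *void* (has no faces) if $P(x)=\emptyset$. No face contains two opposite vectors. Hence the polyhedron

$$|\Sigma_P(x)|=\bigcup_{\sigma\in\Sigma_P(x)}\operatorname{co}\sigma$$

lies in the unit sphere of the $\ell_1$-norm.

Strict inequalities persist under small perturbations. So, if $P$ has open fibres and $y\in P(x)$, then

$$y\in P(x')\quad\text{and}\quad s(y-x)\subseteq s(y-x')\tag{2}$$

for all $x'$ in the domain near $x$. As there are finitely many faces, it follows that

$$\Sigma_P(x)\subseteq\Sigma_P(x')\quad\text{for all }x'\text{ near }x.\tag{3}$$

The complexes $\Sigma_P(x)$ need not be contractible. The key point is that a poorly connected complex can occur only on a set of small dimension.

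**Lemma 2.1** *Let $Z\subseteq\mathbb R^N$. Let $P:Z\to2^{\mathbb R^N}$ have open fibres, nonempty Darboux values and no fixed point. Suppose that $\Sigma_P(x)$ is the same complex $\Sigma$ for all $x\in Z$. If $\dim Z\ge m\ge0$, then $|\Sigma|$ is $(m-1)$-connected.*

**Proof.** We use induction on $m$. If $m=0$, take $x\in Z$ and $y\in P(x)$. Since $y\ne x$, the face $s(y-x)$ is nonempty, so $|\Sigma|\ne\emptyset$. Now let $m\ge1$.

*Choice of a hyperplane.* There is an index $i$ such that

$$\dim\{x\in Z:x_i=t\}\ge m-1\tag{4}$$

for uncountably many $t$. Indeed, otherwise every point of $Z$ lies in arbitrarily small open boxes all of whose bounding hyperplanes meet $Z$ in sets of dimension at most $m-2$. The traces of these boxes on $Z$ have relative boundaries of dimension at most $m-2$. This gives $\dim Z\le m-1$, a contradiction.

Fix such an $i$. The function $x\mapsto x_i$ has at most countably many local extreme values on $Z$, since each of them is its infimum or supremum over a member of a fixed countable base of $Z$. Choose $t$ satisfying (4) that is not a local extreme value. Set

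$$Z'=\{x\in Z:x_i=t\},\qquad P'(x)=\{y\in P(x):y_i=t\}\quad(x\in Z'),$$

$$\Sigma^{\pm}=\{\sigma\in\Sigma:\sigma\cup\{\pm e_i\}\in\Sigma\}.$$

Each of $\Sigma^+$ and $\Sigma^-$ is either void or a cone. We claim that, for every $x\in Z'$,

$$\Sigma^+\cap\Sigma^-=\Sigma_{P'}(x),\qquad \Sigma^+\cup\Sigma^-=\Sigma.\tag{5}$$

*Proof of (5).* Let $\sigma\subseteq s(y-x)$ with $y\in P'(x)$. By the choice of $t$, there are points $x'\in Z$ arbitrarily near $x$ with $x'_i<t=y_i$. For such a point, (2) gives $y\in P(x')$ and $\sigma\cup\{e_i\}\subseteq s(y-x')$. Since $\Sigma_P(x')=\Sigma$, we get $\sigma\in\Sigma^+$. Points with $x'_i>t$ give $\sigma\in\Sigma^-$ in the same way.

Conversely, let $\sigma\in\Sigma^+\cap\Sigma^-$. There are $u,v\in P(x)$ with

$$\sigma\cup\{e_i\}\subseteq s(u-x),\qquad\sigma\cup\{-e_i\}\subseteq s(v-x).$$

Then $v_i<t<u_i$, so the Darboux property yields $w\in P'(x)\cap\square(u,v)$. If $\varepsilon e_j\in\sigma$, where $\varepsilon=\pm1$, then $\varepsilon(u_j-x_j)$ and $\varepsilon(v_j-x_j)$ are both positive. Hence so is $\varepsilon(w_j-x_j)$. Thus $\sigma\subseteq s(w-x)$, which proves the first equality.

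For the second, let $\sigma\subseteq s(y-x)$ with $y\in P(x)$. If $y_i>t$, then $\sigma\in\Sigma^+$. If $y_i<t$, then $\sigma\in\Sigma^-$. If $y_i=t$, the first equality applies.

*Induction step.* If $\Sigma^+$ or $\Sigma^-$ is void, then $\Sigma$ is a cone by (5), and we are done. Otherwise both contain the empty face, so (5) shows that $P'(x)\ne\emptyset$ for all $x\in Z'$. The map $P'$ has open fibres in $Z'$, Darboux values and no fixed point. By (5), its complex is constantly $\Sigma^+\cap\Sigma^-$. This complex is $(m-2)$-connected by (4) and the induction hypothesis. Lemma 1.2 completes the proof. $\square$

**Proof of Theorem 2.1.** *Step 1: the case $K=[0,1]^N$.* Suppose that $P$ has no fixed point. We construct a continuous map $f:K\to\mathbb R^N$ with

$$f(x)\in|\Sigma_P(x)|.\tag{6}$$

List the distinct values of $\Sigma_P$ as $\Sigma_1,\dots,\Sigma_r$, in order of nondecreasing number of faces. Put $E_0=\emptyset$ and

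$$Z_k=\{x:\Sigma_P(x)=\Sigma_k\},\qquad\Omega_k=\{x:\Sigma_P(x)\subseteq\Sigma_k\},\qquad E_k=Z_1\cup\dots\cup Z_k.$$

Each $\Omega_k$ is closed by (3). The chosen order gives

$$E_k=E_{k-1}\cup\Omega_k,\qquad \Omega_k\setminus E_{k-1}=Z_k.$$

In particular, each $E_k$ is closed.

Suppose that $f$ is already defined and continuous on $E_{k-1}$ and satisfies (6) there. It maps $\Omega_k\cap E_{k-1}$ into $|\Sigma_k|$. Let $m=\dim Z_k$. By Lemma 2.1, $|\Sigma_k|$ is $(m-1)$-connected. By Lemma 1.1, the restriction of $f$ to $\Omega_k\cap E_{k-1}$ extends to a continuous map $\Omega_k\to|\Sigma_k|$. Pasting along the closed sets $E_{k-1}$ and $\Omega_k$ gives a continuous map on $E_k$ satisfying (6). After $r$ steps, $f$ is defined on $K$.

Let $\rho$ be the Euclidean projection onto the cube. By Brouwer's theorem, $x=\rho(x+f(x))$ for some $x\in K$. If $f_j(x)>0$, this equation forces $x_j=1$. But (6) then shows that $e_j$ is a vertex of $\Sigma_P(x)$, so some $y\in P(x)\subseteq K$ has $y_j>1$, which is impossible. Similarly, $f_j(x)<0$ is impossible. Hence $f(x)=0$, contradicting $\|f(x)\|_1=1$.

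*Step 2: the case of compact $K$.* Finitely many fibres $P^{-1}(y^1),\dots,P^{-1}(y^q)$ cover $K$. Put

$$Q_i=\operatorname{co}\{y^1_i,\dots,y^q_i\},\qquad Q=Q_1\times\dots\times Q_n.$$

Every $P(x)\cap Q$ is a nonempty Darboux set. Identify each $Q_i$, by an affine homeomorphism, with a polytope in some cube $[0,1]^{d_i}$. Then $Q\subseteq[0,1]^N$ with $N=\sum_i d_i$.

The sets $P(x)\cap Q$ are also Darboux sets for the $N$ scalar coordinates. Indeed, any intermediate value of a scalar coordinate of the $i$th factor is attained on $[u_i,v_i]$, and $\prod_i[u_i,v_i]$ lies in the scalar box spanned by $u$ and $v$.

Let $\rho_Q$ be the Euclidean projection onto $Q$. Step 1 applies to $x\mapsto P(\rho_Q(x))\cap Q$ on $[0,1]^N$. A fixed point of this map lies in $Q$ and is therefore a fixed point of $P$.

*Step 3: the general case.* Cover $M$ by fibres $P^{-1}(y^1),\dots,P^{-1}(y^q)$. Let $K_i'$ be the convex hull of the $i$th projection of $W$ and the points $y^1_i,\dots,y^q_i$. This is the convex hull of finitely many compact convex sets, so it is compact. Every value of $P$ meets $K'=\prod_iK_i'$. Apply Step 2 to $x\mapsto P(x)\cap K'$ on $K'$. $\square$

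The first two examples below show that two relaxations of (ii), both valid for convex values in $\mathbb R^N$, are not available here. The third concerns (i).

**Example 2.1** (Lower semicontinuity cannot replace (ii)). Let $K=[0,1]^3$, $\tau(x)=x_1+x_2+x_3-\frac32$, and

$$\begin{aligned}U(x)&=\{y\in(0,1)^3:y_i>x_i\text{ for some }i\},\\ V(x)&=\{y\in(0,1)^3:y_j<x_j\text{ for some }j\},\\ H(x)&=\{y\in U(x):y_j\le x_j\text{ for some }j\}.\end{aligned}$$

Let $P(x)$ be $U(x)$, $H(x)$ or $V(x)$ according as $\tau(x)$ is negative, zero or positive. All values are nonempty, and $x\notin P(x)$.

Any two points $u,v$ of a value are joined by a path in its intersection with $\square(u,v)$. For $U(x)$ and $V(x)$, pass through the coordinatewise maximum and minimum, respectively. A point $y\in(0,1)^3$ lies in $H(x)$ exactly when $\{i:y_i>x_i\}$ is a nonempty proper subset of $\{1,2,3\}$. These six subsets form a cycle under the addition or removal of one index, and a shortest path in this cycle changes each index at most once. So we may move from $u$ to $v$ one coordinate at a time. By Proposition 2.1(a), (i) holds.

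Replacing $H(x)$ by its dense subset $U(x)\cap V(x)$ gives a map with the open graph

$$\{(x,y):(\tau(x)>0\text{ or }y\in U(x))\text{ and }(\tau(x)<0\text{ or }y\in V(x))\}.$$

Hence $P$ is lower semicontinuous, yet it has no fixed point. For convex values this is impossible (Michael, 1956a).

**Example 2.2** (It is not enough that the interiors of the fibres cover $K$). Let $K=[0,1]^2$, $u=(0,1)$ and $v=(1,0)$. Let $L_0$ and $L_1$ be the two arcs of the boundary of $K$ joining $u$ to $v$. Both are crosses as in Proposition 2.1(c). Put $P(u)=\{v\}$ and $P(v)=\{u\}$. For other $x$, let $P(x)$ be one of $L_0,L_1$ not containing $x$. The open fibres $P^{-1}(u)=K\setminus\{u\}$ and $P^{-1}(v)=K\setminus\{v\}$ cover $K$, but there is no fixed point.

If we use $L_0\cap L_1=\{u,v\}$ instead of the arcs, all fibres become open and there is still no fixed point. So no abstract convexity on $K$ for which the Fan–Browder theorem holds can make all Darboux sets convex.

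**Example 2.3** (Star-shapedness cannot replace the Darboux property). A nonempty cross (1) is star-shaped, so one might expect that property to suffice. We use a transfinite construction in the manner of Mazurkiewicz's two-point set.

Let $K=[0,1]^2$, and enumerate its interior points as $x_\xi$, $\xi<\mathfrak c$, where $\mathfrak c$ is the cardinality of the continuum. Recursively choose a new line $\ell_\xi$ through $x_\xi$ that avoids all intersection points of earlier lines, except possibly $x_\xi$. At each stage fewer than $\mathfrak c$ directions are excluded. No point lies on four of the lines.

Let $P(x_\xi)$ be $K$ minus a closed ray of $\ell_\xi$ starting at $x_\xi$. For boundary points put $P(x)=K\setminus\{x\}$. All values are open in $K$ and star-shaped. Every fibre has finite complement, so (ii) holds. However, $x\notin P(x)$ for all $x$.

We turn to necessity. A family $\mathcal A$ of subsets of $K$ has the *Fan–Browder property* if every map $P:K\to\mathcal A\setminus\{\emptyset\}$ with open fibres has a fixed point. In quasiequilibrium problems the values are cut by the constraints, so it is natural to require stability under intersection with boxes.

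**Theorem 2.2** *Let $K$ be compact, and let $\mathcal A$ be a family of subsets of $K$ stable under intersection with closed convex boxes. Assume at least one of the following:*

(a) *$h^{-1}(A)\in\mathcal A$ for all $A\in\mathcal A$ and all admissible $h:K\to K$;*

(b) *all members of $\mathcal A$ are closed.*

*Then $\mathcal A$ has the Fan–Browder property if and only if all its members are Darboux sets.*

**Proof.** Sufficiency follows from Theorem 2.1. Suppose that $A\in\mathcal A$ is not a Darboux set. Then there are $u,v\in A$, an index $i$ with $u_i\ne v_i$, and a point $a=u_i+t(v_i-u_i)$ with $0<t<1$, such that no point of $A\cap\square(u,v)$ has $i$th component $a$.

We find $A'\in\mathcal A$ and disjoint closed sets $C_0,C_1\subseteq K$ with

$$A'\subseteq C_0\cup C_1,\qquad u\in A'\cap C_0,\qquad v\in A'\cap C_1.\tag{7}$$

In case (b), take $A'=A\cap\square(u,v)$. Let $C_0$ and $C_1$ be its parts where $y_i\in[u_i,a]$ and $y_i\in[a,v_i]$, respectively.

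In case (a), choose an affine function $\lambda:K_i\to\mathbb R$, not necessarily continuous, with $\lambda(u_i)=0$ and $\lambda(v_i)=1$. Choose a continuous nondecreasing $\theta:\mathbb R\to[0,1]$ with $\theta(0)=0$, $\theta(1)=1$ and $\theta=t$ on $[\frac13,\frac23]$. Put

$$h_i(y_i)=u_i+\theta(\lambda(y_i))(v_i-u_i),$$

and let the other $h_j$ be identities. Then $h$ is admissible and fixes $u$ and $v$. Take $A'=h^{-1}(A)\cap\square(u,v)$. Let $C_0$ and $C_1$ be the parts of $\square(u,v)$ where $\lambda(y_i)\le\frac13$ and $\lambda(y_i)\ge\frac23$, respectively. They are products of segments, hence closed. The map $h$ sends every other point of $\square(u,v)$ to a point of $\square(u,v)$ with $i$th component $a$. This proves (7).

In both cases, define

$$P(x)=\begin{cases}\{v\}&\text{if }x\in C_0,\\ \{u\}&\text{if }x\in C_1,\\ A'&\text{otherwise.}\end{cases}$$

The values belong to $\mathcal A$, because singletons are closed convex boxes. Each nonempty fibre is the complement of $C_0$, $C_1$ or $C_0\cup C_1$, so it is open. By (7), $P$ has no fixed point. $\square$

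**Remark 2.1** By Proposition 2.1(b), the family of all Darboux sets is stable under intersection with convex boxes and satisfies (a). For compact $K$, it is therefore the largest family with these two stability properties for which the Fan–Browder theorem holds.

The last example shows that Theorem 2.1 covers maps to which theorems on selections or on acyclic values do not apply.

**Example 2.4** Let $K=[0,1]^2$ and

$$A=\Big([0,\tfrac12]\times(\tfrac12,1]\Big)\cup\Big((\tfrac12,1]\times[0,\tfrac12]\Big).$$

This is a Darboux set. Indeed, let $u,v\in A$ and $a\in[u_i,v_i]$. One of $u_i,v_i$ lies in the same half, $[0,\frac12]$ or $(\frac12,1]$, as $a$. In the corresponding point we replace the $i$th coordinate by $a$.

Put $P(x)=\{(0,1)\}$ if $x_1=0$, $P(x)=\{(1,0)\}$ if $x_1=1$, and $P(x)=A$ otherwise. All assumptions of Theorem 2.1 hold. But $P$ has no continuous selection, since a selection would cross the diagonal, which misses $A$.

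Even a set that meets all convex boxes in path-connected sets need not be acyclic. The set $H(\frac12,\frac12,\frac12)$ of Example 2.1 misses the diagonal of $\mathbb R^3$. It contains the six edges of $[\frac14,\frac34]^3$ that avoid this diagonal, and these form a loop winding once around it.

## 3 Applications

In this section $K$ and $D$ are both finite products as in Section 1. The factors of $K\times D$ are those of $K$ together with those of $D$.

### 3.1 Symmetric quasiequilibrium problems

Let $C$ be a convex set with nonempty interior in a topological vector space $Y$. Consider multifunctions

$$S,\Lambda_1:K\times D\to2^K,\qquad T,\Lambda_2:K\times D\to2^D,$$

$$F:K\times D\times K\to2^Y,\qquad G:D\times K\times D\to2^Y,$$

where the values of $S$ and $T$ are nonempty convex boxes. For $z=(x,y)$ put

$$P_1(z)=\{x'\in K:F(x',y,x^*)\subseteq-\operatorname{int}C\text{ for some }x^*\in\Lambda_1(z)\},$$

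$$P_2(z)=\{y'\in D:G(y',x,y^*)\subseteq-\operatorname{int}C\text{ for some }y^*\in\Lambda_2(z)\}.$$

Define $P$ by (1), and put $R(z)=S(z)\times T(z)$. The first problem of Anh and Khanh (2006) can be written as

(SVQEP$_1$) find $\bar z\in R(\bar z)$ such that $R(\bar z)\cap P(\bar z)=\emptyset$.

Their problem (SVQEP$_2$) is obtained on replacing "$\subseteq-\operatorname{int}C$" by "meets $-\operatorname{int}C$" in $P_1$ and $P_2$.

**Corollary 3.1** *For either problem, assume that*

(i) *$z\notin P(z)$ for every $z$;*

(ii) *$P_1(z)$ and $P_2(z)$ are Darboux sets for every $z$;*

(iii) *$P$ has open fibres;*

(iv) *$R$ has open fibres, and $E=\{z:z\in R(z)\}$ is closed in $K\times D$;*

(v) *if $K\times D$ is not compact, it has a compact subset $M$ and a compact convex subset $W$ with $R(z)\cap P(z)\cap W\ne\emptyset$ for all $z\notin M$.*

*Then the problem has a solution.*

**Proof.** Following Anh and Khanh, put $\Phi=R\cap P$ on $E$ and $\Phi=R$ elsewhere. The values of $\Phi$ are Darboux sets by Proposition 2.1. Its fibres

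$$\Phi^{-1}(w)=R^{-1}(w)\cap\big(P^{-1}(w)\cup((K\times D)\setminus E)\big)$$

are open. By (i) and the definition of $E$, it has no fixed point. By (v) and Theorem 2.1, some value $\Phi(\bar z)$ is empty. Since $R(\bar z)\ne\emptyset$, the point $\bar z$ lies in $E$ and is a solution. $\square$

**Remark 3.1** If $K$ and $D$ have one factor each, (ii) is the $0$-level quasiconvexity of Anh and Khanh (2006). Corollary 3.1 then gives their Theorems 2.1 and 2.2, provided that $S$ and $T$ have closed values, as their proof presumes.

Their argument treats the cross (1) as if it were convex when it asserts that $w\mapsto(K\times D)\setminus\Phi^{-1}(w)$ is a KKM mapping. This assertion can fail. Take $K=D=[0,1]$, $S\equiv T\equiv[0,1]$, $C=\mathbb R_+$, $\Lambda_1(z)=\{x\}$, $\Lambda_2(z)=\{y\}$, and

$$F(x',y,x^*)=\{x^*-x'\},\qquad G(y',x,y^*)=\{y^*-y'\}.$$

All their assumptions hold, but $(1,0)$ and $(0,1)$ both belong to the value of $\Phi$ at their midpoint.

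### 3.2 Minimax inequalities

Call $g:K\to\mathbb R$ *Darboux quasiconcave* if all sets $\{g\ge c\}$ are Darboux sets. The sets $\{g>c\}$ are then Darboux sets too, as one sees by using the level $\min\{g(u),g(v)\}$. The class contains the quasiconcave functions and is stable under two operations.

First, $g\circ h$ belongs to it whenever $g$ does and $h$ is admissible, by Proposition 2.1(b).

Second, split the factors into disjoint groups and write $y=(y^1,\dots,y^p)$. If each $g_l$ is Darboux quasiconcave and $\Gamma:\mathbb R^p\to\mathbb R$ is nondecreasing in each variable, then

$$g(y)=\Gamma\big(g_1(y^1),\dots,g_p(y^p)\big)$$

is Darboux quasiconcave. Indeed, let the prescribed component belong to group $l$, and name the two points so that $g_l(u^l)\le g_l(v^l)$. Choose $w^l\in\square(u^l,v^l)$ with that component and with $g_l(w^l)\ge g_l(u^l)$. Put $w^k=u^k$ for $k\ne l$. Then $g(w)\ge g(u)$.

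The inequality of Fan (1972) extends to this class.

**Corollary 3.2** *Let $K$ be compact. Let $\varphi:K\times K\to\mathbb R$ be lower semicontinuous in its first variable and Darboux quasiconcave in its second, with $\varphi(x,x)\le0$ for all $x$. Then there is $\bar x\in K$ such that $\varphi(\bar x,y)\le0$ for all $y\in K$.*

**Proof.** The map $P(x)=\{y:\varphi(x,y)>0\}$ has open fibres, Darboux values and no fixed point. By Theorem 2.1, one of its values is empty. $\square$

For instance, the concavity assumption holds for

$$\varphi(x,y)=\psi_x\big(h_{x,1}(y_1),\dots,h_{x,n}(y_n)\big),$$

where $\psi_x$ is quasiconcave on $\mathbb R^n$ and each $h_{x,i}:K_i\to\mathbb R$ is continuous and monotone on segments. Thus $\varphi(x,\cdot)$ need only be quasiconcave in suitable variables, which may change with $x$. Semicontinuity in $x$ is required of $\varphi$ alone, and $\psi_x$ may be discontinuous.

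The theorem of Sion (1958) extends as well.

**Corollary 3.3** *Let $K$ and $D$ be compact and let $f:K\times D\to\mathbb R$. Assume that all functions $f(\cdot,y)$ and $-f(x,\cdot)$ are upper semicontinuous and Darboux quasiconcave. Then*

$$\sup_{x\in K}\inf_{y\in D}f(x,y)=\inf_{y\in D}\sup_{x\in K}f(x,y).$$

**Proof.** Otherwise choose $c$ with $\sup_x\inf_yf<c<\inf_y\sup_xf$. The map

$$P(x,y)=\{x':f(x',y)>c\}\times\{y':f(x,y')<c\}$$

has open fibres and nonempty Darboux values. At the fixed point given by Theorem 2.1 we have $c<f(\bar x,\bar y)<c$, a contradiction. $\square$

## References

Anh, L.Q. and Khanh, P.Q. (2006) Existence Conditions in Symmetric Multivalued Vector Quasiequilibrium Problems. Manuscript dated August 1, 2006.

Bandelt, H.-J., Chepoi, V., Dress, A. and Koolen, J. (2026) Geometry of Ample/Lopsided Sets. arXiv:2603.27835.

Basu, S., Gabrielov, A. and Vorobjov, N. (2013) Semi-Monotone Sets. *Journal of the European Mathematical Society*, **15**, 635–657.

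Berens, H. and Hetzelt, L. (1984) Die metrische Struktur der Sonnen in $\ell_\infty(n)$. *Aequationes Mathematicae*, **27**, 274–287.

Björner, A. (1995) Topological Methods. In: *Handbook of Combinatorics*, Elsevier, Amsterdam, 1819–1872.

Blum, E. and Oettli, W. (1994) From Optimization and Variational Inequalities to Equilibrium Problems. *Mathematics Student*, **63**, 123–145.

Browder, F.E. (1968) The Fixed Point Theory of Multi-Valued Mappings in Topological Vector Spaces. *Mathematische Annalen*, **177**, 283–301.

Brown, A.L. (1987) Suns in Normed Linear Spaces Which Are Finite Dimensional. *Mathematische Annalen*, **279**, 87–101.

Connelly, R. (1974) An Extension of Brouwer's Fixed-Point Theorem to Nonacyclic, Set Valued Functions. *Proceedings of the American Mathematical Society*, **43**, 214–218.

Fan, K. (1961) A Generalization of Tychonoff's Fixed Point Theorem. *Mathematische Annalen*, **142**, 305–310.

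Fan, K. (1972) A Minimax Inequality and Applications. In: *Inequalities III*, Academic Press, New York, 103–113.

Fu, J.Y. (2003) Symmetric Vector Quasi-Equilibrium Problems. *Journal of Mathematical Analysis and Applications*, **285**, 708–713.

Horvath, C.D. (1991) Contractibility and Generalized Convexity. *Journal of Mathematical Analysis and Applications*, **156**, 341–357.

Hurewicz, W. and Wallman, H. (1941) *Dimension Theory*. Princeton University Press, Princeton.

Kuratowski, K. (1968) *Topology*, Vol. II. Academic Press, New York.

Mas-Colell, A. (1979) A Selection Theorem for Open Graph Correspondences with Star-Shaped Values. *Journal of Mathematical Analysis and Applications*, **68**, 273–275.

McClendon, J.F. (1982) Fixed Points of Subopen Multifunctions. *Proceedings of the American Mathematical Society*, **84**, 425–428.

Michael, E. (1956a) Continuous Selections I. *Annals of Mathematics*, **63**, 361–382.

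Michael, E. (1956b) Continuous Selections II. *Annals of Mathematics*, **64**, 562–580.

Noor, M.A. and Oettli, W. (1994) On General Nonlinear Complementarity Problems and Quasi-Equilibria. *Le Matematiche*, **49**, 313–331.

Park, S. (2010) The KKM Principle in Abstract Convex Spaces: Equivalent Formulations and Applications. *Nonlinear Analysis*, **73**, 1028–1042.

Sion, M. (1958) On General Minimax Theorems. *Pacific Journal of Mathematics*, **8**, 171–176.
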